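\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumptions}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Order of the Simulation Bias in Learning Parametric Families of Kolmogorov Partial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric family of Kolmogorov partial differential equations (PDEs) can be solved by regressing a neural network on labels simulated with $M$ steps of the Euler-Maruyama scheme. We determine the bias of this regression problem for affine-linear coefficients and piecewise affine initial conditions, such as basket puts and ReLU networks. Parameter boxes contain degenerate equations, so the classical first-order theory does not apply, and the known uniform bound is $M^{-1/2}$. We prove that the exact order is $M^{-3/4}$. The bound needs no non-degeneracy condition and its constant does not depend on the dimension. For basket puts we also find the exact order in every $\mathcal{L}^p$-norm over the strike. A transition occurs at the least-squares norm, where the order is $M^{-1}\sqrt{\log M}$. One two-asset Black-Scholes model attains all of these rates. If the coefficients are not affine, or the kinks of the initial condition are not flat, the order can fall to $M^{-1/2}$.
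\end{abstract}

\section{Introduction}

Consider a family of Kolmogorov PDEs
\begin{equation}\label{eq:pde}
\tfrac{\partial u_\gamma}{\partial t}=\tfrac12\operatorname{Trace}\big(\sigma_\gamma\sigma_\gamma^{*}\nabla_x^2u_\gamma\big)+\langle\mu_\gamma,\nabla_xu_\gamma\rangle,\qquad u_\gamma(x,0)=\varphi_\gamma(x),
\end{equation}
on $\R^d$, indexed by a parameter $\gamma$ in a compact set $D$. Building on~\cite{beck}, Berner, Dablander, and Grohs~\cite{bdg} proposed to learn the \emph{parametric solution map} $\bar u(\gamma,x,t):=u_\gamma(x,t)$ by least squares from simulated paths of the associated stochastic differential equation (SDE).

If the paths are simulated with $M$ Euler-Maruyama steps, the regression function is no longer $\bar u$ but a perturbation $\bar u^M$. The \emph{bias} $\bar u^M-\bar u$ cannot be reduced by larger networks or more samples. It is bounded in~\cite[Theorem 2]{bdg} by $CM^{-1/2}$, uniformly over the family, which suggests $M\sim\eps^{-2}$ steps per label for accuracy $\eps$. On the other hand, the scheme is commonly said to have weak order one, which suggests $M\sim\eps^{-1}$.

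The example in~\cite{bdg} that requires the scheme is a basket put whose affine-linear coefficients range over a whole box. We ask for the true order of the bias over such families. The answer is neither $1/2$ nor $1$, but $3/4$.

\subsection{Weak Errors and Degeneracy: Current Research and Related Work}

For smooth coefficients, weak order one is known under two kinds of hypotheses. The first is smoothness of the initial condition~\cite{tt}. The second is non-degeneracy of the diffusion, in the form of a uniform H\"ormander condition~\cite{bt}, an invertible Malliavin matrix with inverse moments~\cite{ckl,gm}, or uniform ellipticity~\cite{guyon}. Under uniform ellipticity, the Wasserstein distance between the marginals is at most $CM^{-1}\sqrt{\log M}$~\cite{ajk}. Recent schemes for irregular initial conditions also rely on H\"ormander conditions~\cite{iy,rey}.

Neither hypothesis holds for the families above. The payoff has a kink, and the box contains degenerate equations. For example, when all coefficient entries in the basket example of~\cite{bdg} are equal, the process never leaves a line. Discarding a null set of such parameters does not change the uniform error, because the bias is continuous in $\gamma$.

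The closest result without non-degeneracy is due to Kebaier~\cite[Propositions 2.2 and 2.3]{kebaier}. For a fixed equation and a Lipschitz function that is almost surely differentiable at the terminal value, he proved that the bias is $o(M^{-1/2})$, without a rate. He also showed that every order in $[1/2,1]$ occurs for a linear SDE on the circle and suitable functions that are singular along that circle. So affine coefficients alone give no improvement. To our knowledge, no order above $1/2$ was known for basket options in general affine-linear models, even for a single equation.

\subsection{Novel Contribution}

We prove that affine coefficients and flat kinks together give order $3/4$, uniformly in the equation and the dimension (Theorem~\ref{thm:uniform}). For basket puts we determine the order in all $\mathcal L^p$-norms over the strike (Theorem~\ref{thm:average}). Theorem~\ref{thm:lower} gives matching lower bounds, including the logarithm at $p=2$, and Theorem~\ref{thm:half} shows that both structural assumptions are needed.

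The reason for the improvement is an identity particular to linear SDEs. The leading error of the scheme in a basket is a double Skorokhod integral of the near-diagonal part of the basket's own second Malliavin derivative. The error is therefore large only where the basket is curved as a function of the noise, and there the basket cannot stay close to the strike.

Several of our tools have precedents. The asymptotic error of the scheme is described in~\cite{jp}, Malliavin duality is applied to weak errors in~\cite{ckl}, and weighted quadratic variations are treated as Skorokhod integrals in~\cite{nn}. We obtain anti-concentration by rotating between two independent Gaussians, as Kane~\cite{kane} does for polynomials. Weighting by curvature to compensate for degeneracy is familiar from oscillatory integrals~\cite{ss}, and Lemma~\ref{lem:trace} is an interpolation in the spirit of Norris' lemma~\cite{norris}.

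\section{Learning Problem}

Let $S_{\gamma,x,t}$ be the value at time $t$ of the solution of
\[
dS=\mu_\gamma(S)\,ds+\sigma_\gamma(S)\,dB,\qquad S_0=x,
\]
where $B$ is a standard Brownian motion. Let $S^M_{\gamma,x,t}$ be its Euler-Maruyama approximation with $M$ steps of length $t/M$. The predictor $\Lambda$ is uniform on $D\times[v,w]^d\times[0,T]$, and the label at $\Lambda=(\gamma,x,t)$ is $\varphi_\gamma(S^M_{\gamma,x,t})$. The regression function and, by the Feynman-Kac formula, the solution map are
\[
\bar u^M(\gamma,x,t)=\E\big[\varphi_\gamma(S^M_{\gamma,x,t})\big]\quad\text{and}\quad\bar u(\gamma,x,t)=\E\big[\varphi_\gamma(S_{\gamma,x,t})\big],
\]
see~\cite[Appendix A.1]{bdg}.

\subsection{Affine-Linear Coefficients and Piecewise Affine Initial Conditions}

We write $|\cdot|$ for the norm of any Hilbert space, so matrices carry the Frobenius norm. For subsets of $\R$ it denotes Lebesgue measure.

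\begin{ass}[Coefficient Maps]\label{ass}
The maps $\mu_\gamma\colon\R^d\to\R^d$ and $\sigma_\gamma\colon\R^d\to\R^{d\times m}$ are affine-linear. For some $c>0$ and all $\gamma,x,y$,
\[
|\mu_\gamma(x)-\mu_\gamma(y)|+|\sigma_\gamma(x)-\sigma_\gamma(y)|\le c|x-y|,\qquad|\mu_\gamma(0)|+|\sigma_\gamma(0)|\le c.
\]
\end{ass}

These are the bounds used in~\cite{bdg}. Independence of the dimension always means independence of $d$ and $m$ for fixed $c$.

\begin{definition}[Piecewise Affine Functions]\label{def:pa}
A continuous function $\varphi\colon\R^d\to\R$ is piecewise affine if there are finitely many distinct hyperplanes $\{y:\langle a_n,y\rangle=K_n\}$, $|a_n|=1$, such that $\varphi$ is affine on each component (cell) of the complement of their union. Let $\theta_n$ be the largest norm of a jump of $\nabla\varphi$ between two cells adjacent along the $n$-th hyperplane. We set
\[
[\varphi]:=\operatorname{Lip}(\varphi)+\textstyle\sum_n\theta_n.
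\]
\end{definition}

Every ReLU network is piecewise affine. A shallow network $\sum_kb_k(\langle a_k,y\rangle-K_k)_+$ has $[\varphi]\le2\sum_k|b_k||a_k|$, and a call on the maximum of $d$ assets has $[\varphi]\le2d^2$. For deep networks $[\varphi]$ can be much larger than the number of parameters.

For the basket put with weights $a\in\R^d$ and strike $K$ we denote the bias by
\[
e_M(K):=\E\big[(K-\langle a,S^M_{\gamma,x,t}\rangle)_+\big]-\E\big[(K-\langle a,S_{\gamma,x,t}\rangle)_+\big].
\]
The rates that will appear are
\begin{equation}\label{eq:rates}
r_p(M):=\begin{cases}M^{-1},&1\le p<2,\\ M^{-1}\sqrt{\log M},&p=2,\\ M^{-\frac34-\frac1{2p}},&2<p\le\infty.\end{cases}
\end{equation}

\section{Examples and Lower Bounds}

The results of this section are proved in Section~\ref{app:lower} of the appendix.

\subsection{Basket Put in the Black-Scholes Model}

Take two assets with unit volatility and correlation $-1$,
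\begin{equation}\label{eq:bs}
dS^{(1)}=S^{(1)}dB,\quad dS^{(2)}=-S^{(2)}dB,\quad x=(1,1),\quad t=1,\quad a=(\tfrac12,\tfrac12).
\end{equation}
The basket equals $K_*\cosh B_1$ with $K_*:=e^{-1/2}$. It lies within $M^{-1/2}$ of its minimum with probability of order $M^{-1/4}$, and the scheme displaces it by about $M^{-1/2}$. The product of these two quantities is the bias at the strike $K_*$.

\begin{theorem}[Lower Bound]\label{thm:lower}
For the model~\eqref{eq:bs} there is $c_0>0$ such that, for all sufficiently large $M$,
\[
e_M(K)\ge\frac{c_0}{M\sqrt{K-K_*+M^{-1/2}}},\qquad K\in[K_*,K_*+c_0].
\]
In particular, $\liminf_{M\to\infty}\|e_M\|_{\mathcal L^p([K_*,K_*+c_0])}/r_p(M)>0$ for every $p\in[1,\infty]$.
\end{theorem}

By continuity, the uniform bias over the models with correlation in $(-1,1)$ is also at least of order $M^{-3/4}$, although each of them has a smooth density.

\subsection{Curved Kinks and Non-Affine Coefficients}

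Outside our setting, the bound of~\cite[Theorem 2]{bdg} cannot be improved in general. Item (i) below is essentially Kebaier's example~\cite{kebaier}, and item (ii) is a modification of it.

\begin{theorem}[Necessity of the Assumptions]\label{thm:half}
In each of the following classes there is an example with $\liminf_{M\to\infty}\sqrt M\,(\bar u^M-\bar u)>0$ at some point:
\begin{enumerate}[label=(\roman*)]
\item $d=2$, linear coefficients, and a convex Lipschitz initial condition;
\item $d=3$, smooth coefficients with bounded derivatives, and $\varphi(y)=(y_3)_+$.
\end{enumerate}
\end{theorem}

\section{Theoretical Guarantees}

Our main result states that no affine-linear model is worse than~\eqref{eq:bs}, see Section~\ref{app:upper} for the proof.

\begin{theorem}[Uniform Bias]\label{thm:uniform}
Let Assumptions~\ref{ass} hold and let each $\varphi_\gamma$ be piecewise affine. There is a constant $C$, depending only on $c$ and $T$, such that for all $M\ge1$ and $(\gamma,x,t)\in D\times\R^d\times[0,T]$,
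\[
|\bar u^M(\gamma,x,t)-\bar u(\gamma,x,t)|\le C\,[\varphi_\gamma]\,(1+|x|)\,M^{-3/4}.
\]
\end{theorem}

The equally weighted basket put has $[\varphi_\gamma]=2d^{-1/2}$, so $[\varphi_\gamma](1+|x|)$ is bounded on $[v,w]^d$ independently of $d$. Hence $M\sim\eps^{-4/3}$ steps give uniform accuracy $\eps$ in every dimension. By superposition of puts, the same order holds for every convex Lipschitz function of one basket. Theorem~\ref{thm:half}(i) shows that this fails for two baskets.

In the learning problem the strike is itself a random input. Averaging over it improves the order, even when all other parameters are chosen in the worst way.

\begin{theorem}[Averaged Bias]\label{thm:average}
Let Assumptions~\ref{ass} hold, let $t\le T$ and $|a|(1+|x|)\le\ell$, and let $I$ be an interval of length at most $\ell$. For every $p\in[1,\infty]$ there is a constant $C$, depending only on $c,T,\ell,p$, such that
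\[
\|e_M\|_{\mathcal L^p(I)}\le C\,r_p(M),\qquad M\ge2.
\]
\end{theorem}

Suppose, as in~\cite{bdg}, that the basket is equally weighted and that the strike is uniform on a fixed interval and independent of the other inputs. If a network $\Phi$ has excess risk at most $\eps^2$ for the simulated labels, then Theorem~\ref{thm:average} and the triangle inequality give
\[
\E\big[(\Phi(\Lambda)-\bar u(\Lambda))^2\big]^{1/2}\le\eps+CM^{-1}\sqrt{\log M}.
\]
Thus $M\sim\eps^{-1}\sqrt{\log(1/\eps)}$ steps per label suffice in the norm used for training.

\section{Conclusion}

Over the class of affine-linear Kolmogorov PDEs with piecewise affine initial conditions, the Euler-Maruyama bias has exact order $3/4$. For basket puts its exact $\mathcal L^p$-order in the strike is given by~\eqref{eq:rates}. The upper bounds hold on every compact parameter set, including the box used in the experiments of~\cite{bdg}. The lower bounds concern the class, and particular parameter sets may behave better. We do not know whether order $3/4$ persists for all Lipschitz functions of one basket.

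\section*{Broader Impact}

This work is theoretical. A validation set generated with the same scheme as the training set does not reveal the bias studied here. Our bounds indicate how the number of steps should scale with the required accuracy, and they show that a small average bias is compatible with a larger one at particular strikes.

\appendix
\section{Appendix}

\subsection{Setting and Preliminaries}

We fix $\gamma$ and drop it from the notation. Append the constant coordinate $1$ to the state, divide the state by $r=(1+|x|^2)^{1/2}$, and rescale time to $[0,1]$. These operations commute with the Euler-Maruyama scheme and multiply $[\varphi]$ by $r$. It therefore suffices to consider
\begin{equation}\label{eq:lin}
dS_s=A_0S_s\,ds+\sum_{i=1}^mA_iS_s\,dB^i_s,\qquad S_0=x,\quad|x|\le1,\quad s\in[0,1],
\end{equation}
where $|A_0z|\le L|z|$ and $\sum_{i\ge1}|A_iz|^2\le L^2|z|^2$ for all $z$, with $L=L(c,T)$. In Theorem~\ref{thm:average} we also divide the basket and the strike by $\ell$, which gives $|a|\le1$ and $|I|\le1$.

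Let $\HH=L^2([0,1];\R^m)$. We write $\D$ for the Malliavin derivative, $\delta$ for the divergence, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\|\cdot\|_{k,p}$ for the norm of the Sobolev space $\mathbb D^{k,p}$. Constants $C$ depend only on $L$ and on the indices of the norms involved. Bounds in these norms are asserted for all $2\le p<\infty$. For a possibly random $\zeta\ge0$,
\[
\xi=\OO(\zeta)\quad\text{means}\quad|\xi|\le N\zeta\ \text{ a.s., where }\|N\|_p\le C\text{ for every }p<\infty.
\]

We use the following standard facts~\cite[Chapter 1]{nualart}. They hold for Hilbert-valued random variables, with constants independent of $m$ and of the Hilbert space.
\begin{enumerate}[label=(M\arabic*)]
\item $\delta$ is the adjoint of $\D$, it satisfies $\delta(\xi u)=\xi\,\delta u-\langle\D\xi,u\rangle$, and $\|\delta u\|_{k,p}\le C\|u\|_{k+1,p}$. On the $q$-th Wiener chaos, $\delta^2\D^2=q(q-1)$.
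\item If $\xi$ lies in the sum of the chaoses of order at most $q$, then $\|\xi\|_p\le(p-1)^{q/2}\|\xi\|_2$.
\item Let $Q$ be an orthogonal projection of $\HH$, and let $\G$ be generated by the Wiener integrals of the elements of its range. Then $\D\,\E[\xi|\G]=Q\,\E[\D\xi|\G]$ and $\|\xi-\E[\xi|\G]\|_p\le C\|(1-Q)\D\xi\|_p$. The inequality is the Gaussian Poincar\'e inequality of~\cite{pisier}, applied conditionally on $\G$.
\end{enumerate}

\begin{definition}[Nested Grids]
Let $h=1/M$, $J=\lfloor\log_2M\rfloor$, and $h_j=2^jh$ for $0\le j\le J$. Let $\pi_j$ be the partition of $[0,1]$ into intervals with left endpoints $kh_j$, $0\le k<\lfloor1/h_j\rfloor$. We denote by
\begin{itemize}
\item $\bar S^j$ the terminal value of the Euler-Maruyama scheme on $\pi_j$,
\item $\G_j$ the $\sigma$-algebra generated by the increments of $B$ over the intervals of $\pi_j$,
\item $Q_j$ the projection of $\HH$ onto the functions constant on these intervals,
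\item $\Pi_j$ the multiplication operator on $\HH^{\otimes2}$ by the indicator of $\bigcup_{I\in\pi_j}I\times I$.
\end{itemize}
\end{definition}

The partitions are nested, the intervals of $\pi_j$ have length in $[h_j,2h_j)$, and $1/2<h_J\le1$. The scheme in our theorems is $\bar S^0$. For $i\le l$, the Cauchy-Schwarz inequality on each interval of $\pi_i$ gives
\begin{equation}\label{eq:block}
|(1\otimes Q_l)\Pi_iu|\le\sqrt{2h_i/h_l}\,|\Pi_iu|,
\end{equation}
and the same holds for $Q_l\otimes1$. The diagonal squares of $\pi_i$ have total area at most $2h_i$. For a random kernel $u$, Minkowski's inequality therefore gives
\begin{equation}\label{eq:mink}
\|\Pi_iu\|_{k,p}\le C\sqrt{h_i}\,\sup_{s\in[0,1]^2}\|u_s\|_{k,p}.
\end{equation}

For a fixed vector $a$ with $|a|\le1$ we put
\[
F:=\langle a,S_1\rangle,\qquad\bar F^j:=\langle a,\bar S^j\rangle,\qquad\kappa:=\D^2F,\qquad\rho:=\big(2|\kappa|^2+(\delta\D F)^2\big)^{1/2}.
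\]
We call $\rho$ the \emph{curvature} of $F$. Let $\Delta_k=\{0\le s_1\le\dots\le s_k\le1\}$. The symmetric kernel $\kappa$ is determined by its values on $\Delta_2$.

\begin{lemma}[Kernel Estimates]\label{lem:kernel}
For $s,s'\in\Delta_k$,
\begin{equation}\label{eq:hold}
\D^k_sS_1=\OO(1)\quad\text{and}\quad\D^k_sS_1-\D^k_{s'}S_1=\OO(|s-s'|^{1/2}).
\end{equation}
In particular, $\|F\|_{k,p}+\|\rho\|_{1,p}\le C$. For $s,s'\in\Delta_2$ and $0\le l\le J$,
\begin{gather}
\|\kappa_s\|_{k,p}\le C,\qquad\|\kappa_s-\kappa_{s'}\|_{1,p}\le C|s-s'|^{1/2},\label{eq:kap}\\
\|\kappa_s-\E[\kappa_s|\G_l]\|_{2,p}\le C\sqrt{h_l}.\label{eq:cond}
\end{gather}
\end{lemma}

\begin{proof}
Let $G_{s,t}$ be the fundamental matrix of~\eqref{eq:lin} from time $s$ to time $t$, and let $\mathbf Az=(A_1z,\dots,A_mz)$. We let both act on the tensor product of the state space with any Hilbert space. The bounds on the $A_i$ persist there. The Burkholder and Gronwall inequalities then give, for deterministic $z$,
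\[
G_{s,t}z=\OO(|z|),\qquad(G_{s,t}-1)z=\OO(\sqrt{t-s}\,|z|).
\]
Differentiating~\eqref{eq:lin} shows that
\[
\D^k_sS_1=G_{s_k,1}\mathbf AG_{s_{k-1},s_k}\mathbf A\cdots\mathbf AG_{0,s_1}x.
\]
The factors are independent, which proves the first bound in~\eqref{eq:hold}. Increasing one time $s_i$ to $s_i'$ without passing its neighbor changes this product by a similar product containing the factor $(G_{s_i,s_i'}-1)\mathbf A-\mathbf A(G_{s_i,s_i'}-1)$. Any two points of $\Delta_k$ are joined inside $\Delta_k$ by moving each coordinate once. This proves the second bound.

The first part of~\eqref{eq:kap} follows by Minkowski's inequality. So does the second, since $\D_r\kappa_s-\D_r\kappa_{s'}=\OO(|s-s'|^{1/2})$ for all $r$ outside a set of measure at most $2|s-s'|$.

For~\eqref{eq:cond}, let $\xi_k=\D^k\kappa_s$ with $k\le2$. Fix its $k+2$ time arguments. By~\eqref{eq:hold}, the map $r\mapsto\D_r\xi_k$ is bounded in $L^p$, and it is $\frac12$-H\"older in $L^p$ inside all but at most $k+2$ intervals of $\pi_l$. Hence $(1-Q_l)\D\xi_k=\OO(\sqrt{h_l})$, where $Q_l$ acts on $r$. By (M3),
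\[
\D^k\big(\kappa_s-\E[\kappa_s|\G_l]\big)=(1-Q_l^{\otimes k})\xi_k+Q_l^{\otimes k}\big(\xi_k-\E[\xi_k|\G_l]\big).
\]
The first term vanishes for $k=0$. Otherwise, by symmetry, its norm is at most $k|(1-Q_l)\D\xi_{k-1}|$. The second term is $\OO(\sqrt{h_l})$ by (M3).
\end{proof}

\subsection{The Error of the Scheme and the Curvature}

We first express the error through the second derivative of the solution. This is the step where linearity is essential.

\begin{lemma}[Error Expansion]\label{lem:exp}
For $0\le j\le J$,
\[
S_1-\bar S^j=\tfrac12\delta^2(\Pi_j\D^2S_1)+\OO(h_j).
\]
\end{lemma}

\begin{proof}
Put $H=h_j$ and let $I_k=[t_{k-1},t_k]$ be the intervals of $\pi_j$. Write $G_k=G_{t_{k-1},t_k}$ and
\[
\bar G_k=1+|I_k|A_0+\textstyle\sum_iA_i(B^i_{t_k}-B^i_{t_{k-1}}).
\]
The component $G_k^{(q)}$ of $G_k$ in the $q$-th chaos is the iterated It\^o integral of $e^{(t_k-s_q)A_0}\mathbf A\cdots\mathbf Ae^{(s_1-t_{k-1})A_0}$. Hence $\|G_k^{(q)}z\|_2\le e^LL^q|I_k|^{q/2}|z|/\sqrt{q!}$. Define
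\[
R_k:=\textstyle\sum_{q\ge2}\binom q2G_k^{(q)},\qquad R_k':=G_k-\bar G_k-R_k.
\]
The second chaos cancels in $R'_k$. Comparing the chaoses of order zero and one with $\bar G_k$ and using (M2), we get for deterministic $z$
\begin{equation}\label{eq:local}
R_kz=\OO(H|z|),\quad\E R_k=0,\quad R_k'z=\OO(H^{3/2}|z|),\quad|\E R_k'z|\le CH^2|z|.
\end{equation}
In $S_1=G_{t_k,1}G_kS_{t_{k-1}}$ only the middle factor depends on the noise in $I_k$. So (M1) gives
\begin{equation}\label{eq:sum}
\tfrac12\delta^2(\Pi_j\D^2S_1)=\textstyle\sum_kG_{t_k,1}R_kS_{t_{k-1}}.
\end{equation}

We need a stability estimate. Let $(\mathcal F_s)$ be the Brownian filtration, let $\eta>0$, and let $\xi_k$ be $\mathcal F_{t_k}$-measurable with $\xi_k=\OO(\eta\sqrt H)$ and $\E[\xi_k|\mathcal F_{t_{k-1}}]=\OO(\eta H)$. Then
\begin{equation}\label{eq:stab}
\textstyle z_n:=\sum_{k\le n}G_{t_k,t_n}\xi_k=\OO(\eta).
\end{equation}
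Indeed, split $z_k-z_{k-1}=(G_k-1)z_{k-1}+\xi_k$ into its conditional mean and a martingale difference. Burkholder's inequality gives $\|z_n\|_p^2\le CH\sum_{k<n}(\|z_k\|_p^2+\eta^2)$, and Gronwall's inequality applies. The same argument shows that the iterates $\bar S_k=\bar G_k\cdots\bar G_1x$ are $\OO(1)$.

By telescoping,
\[
S_{t_n}-\bar S_n=\textstyle\sum_{k\le n}G_{t_k,t_n}(R_k+R_k')\bar S_{k-1}.
\]
This is $\OO(\sqrt H)$ by~\eqref{eq:local} and~\eqref{eq:stab}. Subtracting~\eqref{eq:sum} at the final time leaves a sum of the form~\eqref{eq:stab} with
\[
\xi_k=R_k'\bar S_{k-1}+R_k(\bar S_{k-1}-S_{t_{k-1}}).
\]
For these terms we may take $\eta=H$.
\end{proof}

The next two lemmas show that the leading error is small wherever the curvature is small. From now on, $\beta:=9/20$.

\begin{lemma}[Diagonal Part]\label{lem:trace}
For $0\le i\le J$ we have $\nu_i:=h_i^{-1/2}|\Pi_i\kappa|=\OO(\rho^\beta)$.
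\end{lemma}

\begin{proof}
Let $m_I$ be the average of $|\kappa_s|^2$ over $\Delta_2\cap I^2$, so that $|\1_{I\times I}\kappa|^2=|I|^2m_I$. Let $l\ge i$. If $I\in\pi_i$ is contained in $I'\in\pi_l$, then~\eqref{eq:kap} gives $m_I\le2m_{I'}+\OO(h_l)$. Therefore
\[
\nu_i^2\le2\sum_{I\in\pi_i}|I|m_I\le4\sum_{I'\in\pi_l}|I'|m_{I'}+h_lN_l^2\le\frac{4\rho^2}{h_l}+h_lN_l^2,
\]
where $0\le N_l=\OO(1)$. The variable $N=\sum_lh_l^{1/2-\beta}N_l$ is $\OO(1)$, and
\[
\nu_i\le2\rho h_l^{-1/2}+Nh_l^\beta\qquad\text{for all }l\ge i\text{ simultaneously}.
\]
On $\{h_i\le\rho\le1\}$, choose $l$ with $h_l\le\rho<2h_l$. On $\{\rho<h_i\}$, use $\nu_i\le\rho h_i^{-1/2}\le\sqrt\rho$. On $\{\rho>1\}$, use $\nu_i=\OO(1)$, which follows from~\eqref{eq:mink}.
\end{proof}

We call a deterministic linear operator $\T$ on $\HH^{\otimes2}$ \emph{$j$-admissible} if $\T=\Pi_j\T$ and, for some $i\le j$,
\[
|\T u|\le h_i^{-1/2}|\Pi_iu|\qquad\text{for all }u.
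\]

\begin{lemma}[Local Size of the Error]\label{lem:size}
If $\T$ is $j$-admissible, then $Z=\delta^2(\T\kappa)$ satisfies $\|Z\|_{1,p}\le C$ and $Z=\OO(\rho^\beta+h_j^{1/4})$.
\end{lemma}

\begin{proof}
The first claim follows from (M1), \eqref{eq:mink}, and~\eqref{eq:kap}. For the second, choose $l\ge j$ with $h_l\le\sqrt{h_j}<2h_l$ and put
\[
u:=(1-Q_l)^{\otimes2}\,\T\,\E[\kappa|\G_l].
\]
Applying $(1-Q_l)^{\otimes2}$ to $\T\kappa$ causes an error controlled by~\eqref{eq:block}. Conditioning $\kappa$ causes an error controlled by~\eqref{eq:mink} and~\eqref{eq:cond}. Together,
\[
\|\T\kappa-u\|_{2,p}\le C\big(\sqrt{h_j/h_l}+\sqrt{h_l}\big)\le Ch_j^{1/4}.
\]
Thus $Z=\delta^2u+\OO(h_j^{1/4})$ and $|u|\le\nu_i+\OO(h_j^{1/4})$.

The kernel $u$ is $\G_l$-measurable and takes values in $(\ker Q_l)^{\otimes2}$. Conditionally on $\G_l$, the variable $\delta^2u$ is therefore a double Wiener-It\^o integral of a fixed kernel with respect to noise independent of $\G_l$. By (M2), $\E[|\delta^2u|^p\,|\,\G_l]\le C|u|^p$, which implies $\delta^2u=\OO(|u|)$. Lemma~\ref{lem:trace} completes the proof.
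\end{proof}

\subsection{Anti-Concentration without Non-Degeneracy}

The law of $F$ may be arbitrarily concentrated. We show that it cannot concentrate once it is weighted by a variable that vanishes with the curvature. We start with a deterministic estimate.

\begin{lemma}[Sublevel Sets]\label{lem:sub}
Let $f\in C^{22}([0,1])$, let $b\in(0,1]$, and let $E\subseteq\R$ be a Borel set. Then
\[
\big|\{\alpha:f(\alpha)\in E,\ |f''(\alpha)|\ge b/2\}\big|\le C\big(1+\|f^{(22)}\|_\infty\big)\,b^{-11/20}\,|E|^{1/2}.
\]
\end{lemma}

\begin{proof}
By Taylor's theorem, we can cut $[0,1]$ into at most $C(1+\|f^{(22)}\|_\infty)b^{-1/20}$ pieces, on each of which $f''$ is within $b/8$ of a polynomial $P$ of degree at most $19$. In each piece, the set $\{|P|\ge3b/8\}$ is a union of boundedly many intervals. It contains $\{|f''|\ge b/2\}$, and $|f''|\ge b/4$ on it.

On one such interval $f'$ is monotone. For any $\lambda>0$, the set $\{|f'|\le\lambda\}$ has measure at most $8\lambda/b$. On each of the at most two remaining subintervals, $\{f\in E\}$ has measure at most $|E|/\lambda$. Optimizing $\lambda$ gives the bound $8\sqrt{|E|/b}$ for each interval.
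\end{proof}

\begin{definition}[Dominated Weights]
Let $\Omega_1=\{\rho>1\}$, and let $\Omega_b=\{b<\rho\le2b\}$ for $b=\frac12,\frac14,\dots$. A random variable $W\ge0$ is dominated if it vanishes on $\{\rho=0\}$ and, for each $b=1,\frac12,\frac14,\dots$, there is a nonnegative $W_b\in\bigcap_p\mathbb D^{1,p}$ with
\[
W\le W_b\ \text{on }\Omega_b,\qquad W_b=\OO(b^\beta),\qquad\D W_b=\OO(1/b).
\]
\end{definition}

A sum of two dominated variables is dominated, and so is any smaller nonnegative variable. We use two criteria. In both, $Z$ satisfies $\|Z\|_{1,p}\le C$.
\begin{enumerate}[label=(D\arabic*)]
\item If $Z=\OO(\rho^\beta+\tau)$ for a number $\tau\ge0$, then $|Z|\1_{\{\rho^\beta>\tau\}}$ is dominated. Take $W_1=|Z|$. For $b<1$, take $W_b=0$ if $(2b)^\beta\le\tau$, and $W_b=|Z|\min\{1,(3-\rho/b)_+\}$ otherwise.
\item The variable $|Z|\rho^\beta$ is dominated. Take $W_1=|Z|(1+\rho)$, and $W_b=|Z|(2b)^\beta$ for $b<1$.
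\end{enumerate}

\begin{lemma}[Weighted Anti-Concentration]\label{lem:anti}
Let $W$ be dominated. For all $r>0$, $K\in\R$, and Borel sets $E\subseteq\R$,
\begin{align}
\E\big[W\1_{\{|F-K|\le rW\}}\big]&\le C\sqrt r,\label{eq:a1}\\
\int_E\E\big[W\1_{\{|F-K|\le rW\}}\big]\,dK&\le Cr|E|^{1/2},\label{eq:a2}\\
\E\big[W^2\1_{\{F\in E\}}\big]&\le C|E|^{1/2}.\label{eq:a3}
\end{align}
\end{lemma}

\begin{proof}
Let $B'$ be an independent copy of $B$, with operators $\D'$ and $\delta'$. The rotations
\[
O_\alpha(B,B')=(B\cos\alpha+B'\sin\alpha,\,-B\sin\alpha+B'\cos\alpha)
\]
preserve the law of $(B,B')$. For cylindrical functionals $\xi$,
\[
\xi\circ O_\alpha=\xi+\int_0^\alpha(\mathcal R\xi)\circ O_s\,ds,\qquad\mathcal R:=\delta'\D-\delta\D'.
\]
By (M1), this extends to $\mathbb D^{2,p}$. If $\xi$ depends only on $B$, then $\mathcal R\xi$ is conditionally Gaussian with variance $|\D\xi|^2$, and the formula extends to $\xi\in\mathbb D^{1,p}$. We draw three consequences.

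First, $f(\alpha):=F\circ O_\alpha$ has a smooth version on $[0,1]$ with $f^{(k)}(\alpha)=(\mathcal R^kF)\circ O_\alpha$. In particular,
\[
\|f^{(22)}\|_\infty\le|f^{(22)}(0)|+\int_0^1|f^{(23)}(\alpha)|\,d\alpha=\OO(1).
\]

Second, $\alpha\mapsto W_b\circ O_\alpha$ has an absolutely continuous version. Its maximum $W_b^*$ on $[0,1]$ satisfies
\[
\E[(W_b^*)^{40}]\le\E[W_b^{40}]+40\,\E\big[W_b^{39}|\mathcal RW_b|\big]\le Cb^{39\beta-1}\le Cb^{16}.
\]
Hence $\|W_b^*\|_{40}\le Cb^{2/5}$.

Third, $f''(0)=(\delta')^2\kappa-\delta\D F$. Conditionally on $B$, this variable lies in the chaoses of order at most two in $B'$, and its second moment is $\rho^2$. The Paley-Zygmund inequality and (M2) give
\[
\mathbb P\big(|f''(0)|\ge\rho/2\ \big|\ B\big)\ge(3/4)^2/81=1/144.
\]

Now let $\Psi(y,z)\ge0$ be measurable and nondecreasing in $z\ge0$. Since $\rho>b$ on $\Omega_b$, the last inequality and rotation invariance imply
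\begin{align*}
\E\big[\Psi(F,W)\1_{\Omega_b}\big]&\le144\,\E\big[\Psi(f(0),W_b)\1_{\{|f''(0)|\ge b/2\}}\big]\\
&\le144\,\E\int_0^1\Psi(f(\alpha),W_b^*)\1_{\{|f''(\alpha)|\ge b/2\}}\,d\alpha.
\end{align*}
We apply Lemma~\ref{lem:sub} pathwise and then H\"older's inequality. For $\Psi(y,z)=z\1_{\{|y-K|\le rz\}}$ this gives
\[
C\sqrt r\,b^{-11/20}\,\E\big[(1+\|f^{(22)}\|_\infty)(W_b^*)^{3/2}\big]\le C\sqrt r\,b^{1/20}.
\]
For $\Psi(y,z)=z\int_{-rz}^{rz}\1_E(y+s)\,ds$ it gives $Cr|E|^{1/2}b^{4/5-11/20}$. For $\Psi(y,z)=z^2\1_E(y)$ it gives $C|E|^{1/2}b^{4/5-11/20}$. All three bounds are summable over $b$.
\end{proof}

We apply this to the event on which the scheme can carry the basket across the strike, namely
\[
\mathcal C_j(K):=\{|F-K|\le|F-\bar F^j|\}.
\]

\begin{lemma}[Crossing Estimate]\label{lem:cross}
Let $\T$ be $j$-admissible and let $Z=\delta^2(\T\kappa)+\OO(\sqrt{h_j})$. For all $K\in\R$ and Borel sets $E\subseteq\R$,
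\[
\E\big[|Z|\1_{\mathcal C_j(K)}\big]\le Ch_j^{1/4},\qquad\int_E\E\big[|Z|\1_{\mathcal C_j(K)}\big]\,dK\le C\sqrt{h_j}\,|E|^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\tau=h_j^{1/4}$, $Z_1=\delta^2(\T\kappa)$, and $Z_2=\delta^2(h_j^{-1/2}\Pi_j\kappa)$. Lemma~\ref{lem:size} applies to $Z_1$ and $Z_2$. By Lemma~\ref{lem:exp}, both $|Z|$ and $\tau^{-2}|F-\bar F^j|$ are at most
\[
U:=|Z_1|+|Z_2|+R\qquad\text{for some }0\le R=\OO(\tau^2).
\]
It thus suffices to estimate $U\1_{\{|F-K|\le\tau^2U\}}$.

Let $\mathcal E=\{R\le\tau<\rho^\beta\}$. Then $U\1_{\mathcal E}\le(|Z_1|+|Z_2|)\1_{\{\rho^\beta>\tau\}}+\rho^\beta$ is dominated by (D1) and (D2). So~\eqref{eq:a1} and~\eqref{eq:a2} with $r=\tau^2$ bound the contribution of $\mathcal E$.

Next, $U':=U\1_{\mathcal E^c}=\OO(\tau)$. On $\{\rho^\beta\le\tau\}$ this follows from Lemma~\ref{lem:size}, and on $\{R>\tau\}$ from $U\le UR/\tau$. Hence $\mathcal E^c$ contributes at most $C\tau$ to the expectation. Its contribution to the integral is at most
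\[
\E\big[U'\min\{|E|,2\tau^2U'\}\big]\le\tau\sqrt{2|E|}\;\E\big[(U')^{3/2}\big]\le C\tau^2|E|^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $a_n,K_n,\theta_n$ be as in Definition~\ref{def:pa}. Fix a vector $y_0$ parallel to none of the hyperplanes, and define
\[
g(y):=\lim_{s\downarrow0}\nabla\varphi(y+sy_0).
\]
This is the gradient on a cell whose closure contains $y$. Given $y$ and $y'$, join their cells by a generic segment. It crosses the separating hyperplanes one at a time. By continuity of $\varphi$, the gradient jumps by a multiple of $a_n$ at the $n$-th hyperplane. Therefore
\begin{equation}\label{eq:jump}
g(y)-g(y')=\sum_n\lambda_na_n,\qquad|\lambda_n|\le\theta_n\1_{\{|\langle a_n,y\rangle-K_n|\le|\langle a_n,y-y'\rangle|\}}.
\end{equation}
Write $\mathcal C_{j,n}$ for the event $\mathcal C_j(K_n)$ with $a=a_n$.

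\emph{Step 1: Linearization.} We have $\varphi(y')-\varphi(y)=\int_0^1\langle g(y+s(y'-y)),y'-y\rangle\,ds$. Together with~\eqref{eq:jump}, this gives
\begin{equation}\label{eq:linz}
\big|\varphi(\bar S^0)-\varphi(S_1)+\langle g(S_1),S_1-\bar S^0\rangle\big|\le\sum_n\theta_n|\langle a_n,S_1-\bar S^0\rangle|\1_{\mathcal C_{0,n}}.
\end{equation}
By Lemma~\ref{lem:exp}, we may apply Lemma~\ref{lem:cross} with $j=0$, $Z=h^{-1/2}(F-\bar F^0)$, and $\T=\frac12h^{-1/2}\Pi_0$. So the right side of~\eqref{eq:linz} has expectation at most $C[\varphi]h^{3/4}$. It remains to bound $\E\langle g(S_1),S_1-\bar S^0\rangle$.

\emph{Step 2: Decomposition over the grids.} Put $Q_{-1}=1$ and $P_j=Q_{j-1}-Q_j$, so that $1=P_0+\dots+P_J+Q_J$. Define
\[
V_j:=\tfrac12\delta^2\big((1\otimes P_j)\Pi_0\D^2S_1\big).
\]
By~\eqref{eq:block}, \eqref{eq:mink}, and~\eqref{eq:hold}, we have $\|(1\otimes Q_J)\Pi_0\D^2S_1\|_{2,p}\le Ch$. Lemma~\ref{lem:exp} and (M1) thus give
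\[
S_1-\bar S^0=\textstyle\sum_{j=0}^JV_j+\OO(h).
\]
The second derivative of a smooth $\G_j$-measurable variable lies in the range of $Q_j^{\otimes2}$, and $Q_jP_j=0$. By duality, $\E[V_j|\G_j]=0$. The coarse scheme $\bar S^j$ is $\G_j$-measurable, so we may subtract $g(\bar S^j)$ and apply~\eqref{eq:jump}:
\begin{equation}\label{eq:level}
\big|\E\langle g(S_1),V_j\rangle\big|=\big|\E\langle g(S_1)-g(\bar S^j),V_j\rangle\big|\le\sum_n\theta_n\E\big[|\langle a_n,V_j\rangle|\1_{\mathcal C_{j,n}}\big].
\end{equation}

\emph{Step 3: Summation.} Let $\T_j=\frac{\sqrt{h_j}}{2h}(1\otimes P_j)\Pi_0$. The projection $P_j$ preserves the property of being supported in a given interval of $\pi_j$, so $\T_j=\Pi_j\T_j$. Also $|\T_ju|\le h^{-1/2}|\Pi_0u|$. This is clear for $j=0$, and for $j\ge1$ it follows from $P_j\le Q_{j-1}$ and~\eqref{eq:block}. Hence $\T_j$ is $j$-admissible.

Since $\langle a,V_j\rangle=hh_j^{-1/2}\delta^2(\T_j\kappa)$, Lemma~\ref{lem:cross} bounds~\eqref{eq:level} by
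\[
C[\varphi]\,h\,h_j^{-1/4}=C[\varphi]\,2^{-j/4}h^{3/4}.
\]
These bounds are summable over $j$. The remainder $\OO(h)$ contributes at most $C\operatorname{Lip}(\varphi)h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
We claim that, for every Borel set $E$ with $|E|\le1$,
\begin{equation}\label{eq:weak}
\int_E|e_M(K)|\,dK\le Ch|E|^{1/2}.
\end{equation}
This implies $|\{K\in I:|e_M(K)|>\lambda h\}|\le\min\{1,C\lambda^{-2}\}$. By Theorem~\ref{thm:uniform}, which settles $p=\infty$, this set is empty for $\lambda>Ch^{-1/4}$. Therefore
\[
\int_I|e_M|^p\,dK\le Ch^p\Big(1+\int_1^{Ch^{-1/4}}\lambda^{p-3}\,d\lambda\Big)\le C\,r_p(M)^p.
\]

To prove~\eqref{eq:weak}, linearize as in~\eqref{eq:linz} and use Lemma~\ref{lem:exp}. This gives
\[
|e_M(K)|\le\E\big[|F-\bar F^0|\1_{\mathcal C_0(K)}\big]+|\tilde e(K)|+Ch,\qquad\tilde e(K):=\E\big[\1_{\{F\le K\}}\delta^2(\Pi_0\kappa)\big].
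\]
Lemma~\ref{lem:cross} handles the first term. For $\tilde e$, summing over the grids would lose a logarithm, so we integrate by parts instead.

Let $\psi\in C_c^\infty(\R)$ and $\Psi(y)=\int_y^\infty\psi$. Put $\Sigma=|\D F|^2$ and $\Theta=h^{-1}\langle\Pi_0\kappa,\D F\otimes\D F\rangle$. By duality,
\begin{equation}\label{eq:dual}
\int\psi\,\tilde e\,dK=\E\big[\Psi(F)\,\delta^2(\Pi_0\kappa)\big]=-h\,\E\big[\psi(F)\nu_0^2+\psi'(F)\Theta\big].
\end{equation}
Define
\[
N_0=h^{-1}\max_{I'\in\pi_0}|\1_{I'\times I'}\kappa|,\qquad N_1=h^{-1}\max_{I'\in\pi_0}|\D(\1_{I'\times I'}\kappa)|.
\]
These are bounded by the suprema over $s\in\Delta_2$ of continuous versions of $|\kappa_s|$ and $|\D\kappa_s|$. Both are $\OO(1)$ by~\eqref{eq:kap} and Kolmogorov's continuity theorem. Also $|\D N_0|\le N_1$. Since $\Pi_0\kappa$ is block diagonal,
\[
|\Theta|\le N_0\Sigma,\qquad|\D\Theta|\le N_1\Sigma+2N_0\rho\sqrt\Sigma,\qquad|\D\Sigma|\le2\rho\sqrt\Sigma.
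\]
With $\Theta_\eta=\Theta/(\Sigma+\eta)$ for $\eta>0$, (M1) gives
\[
\E\big[\psi'(F)\Sigma\,\Theta_\eta\big]=\E\big[\psi(F)\big(\Theta_\eta\,\delta\D F-\langle\D\Theta_\eta,\D F\rangle\big)\big].
\]
The inner bracket is at most $5N_0\rho+N_1\sqrt\Sigma$ in absolute value. Let $\eta\downarrow0$ and insert the result into~\eqref{eq:dual}. Since $\psi$ is arbitrary, we obtain
\begin{equation}\label{eq:three}
\int_E|\tilde e|\,dK\le h\,\E\big[\1_{\{F\in E\}}\big(\nu_0^2+5N_0\rho+N_1\sqrt\Sigma\big)\big].
\end{equation}

The variable $\nu_0$ is dominated by~\eqref{eq:mink}, Lemma~\ref{lem:trace}, and (D1) with $\tau=0$. The variable $\sqrt{N_0\rho}\le(1+N_0)(1+\rho)\rho^\beta$ is dominated by (D2). So~\eqref{eq:a3} bounds the first two terms of~\eqref{eq:three} by $Ch|E|^{1/2}$. Finally,
\[
|\E[\psi(F)\Sigma]|=|\E[\Psi(F)\,\delta\D F]|\le C\textstyle\int|\psi|,
\]
and hence $\E[\1_{\{F\in E\}}\Sigma]\le C|E|$. The Cauchy-Schwarz inequality bounds the third term by $Ch|E|^{1/2}$. This proves~\eqref{eq:weak}.
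\end{proof}

\subsection{Proofs of the Lower Bounds}\label{app:lower}

In this section $B$ is one-dimensional and $\Delta B_k=B_{kh}-B_{(k-1)h}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $F=K_*\cosh B_1$ and $\kappa_s=F$ for all $s$. Applying the product rule in (M1) twice gives
\[
\delta^2(\Pi_0\kappa)=F\Big(\sum_k(\Delta B_k)^2-1\Big)-2hK_*B_1\sinh B_1+hF.
\]
Moreover, $\sum_k(\Delta B_k)^2=hB_1^2+h\chi$, where $\chi$ is chi-squared with $M-1$ degrees of freedom and independent of $B_1$. Lemma~\ref{lem:exp} therefore yields
\[
\bar F^0=F(1-\xi)+\OO(h),\qquad\xi:=\tfrac h2\big(\chi-(M-1)\big).
\]
The variable $\xi$ is centered and independent of $F$. By the central limit theorem, $\E[\xi_+]\ge c_1\sqrt h$ for some $c_1>0$ and all large $M$.

It follows that $e_M(K)\ge\E[q(F)]-Ch$, where
\[
q(y):=\E[(K-y+y\xi)_+]-(K-y)_+.
\]
Jensen's inequality gives $q\ge0$. For $y\ge K_*$ we also have $q(y)\ge K_*c_1\sqrt h-2|K-y|$. Hence there is $c_2\in(0,1)$ such that $q\ge c_2\sqrt h$ on $[K,K+c_2\sqrt h]$ whenever $K\ge K_*$.

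The density of $F$ is at least $c_3(y-K_*)^{-1/2}$ on $(K_*,K_*+2]$, for some $c_3>0$. For $K\in[K_*,K_*+1]$ we conclude that
\[
e_M(K)\ge c_2^2c_3\,h\,\big(K-K_*+\sqrt h\big)^{-1/2}-Ch.
\]
The last term is at most half of the first when $K-K_*$ and $h$ are small. This proves the pointwise bound, and the bounds in $\mathcal L^p$ follow from it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Consider
\[
dS^{(1)}=-\tfrac12S^{(1)}ds-S^{(2)}dB,\qquad dS^{(2)}=-\tfrac12S^{(2)}ds+S^{(1)}dB,
\]
started at $(1,0)$. The solution is $(\cos B,\sin B)$. The Euler-Maruyama iterates satisfy
\[
|\bar S_n|^2=\prod_{k\le n}\big(1+(\Delta B_k)^2-h+\tfrac14h^2\big).
\]
Taking logarithms and applying Donsker's theorem, we find that $\sqrt M(|\bar S_{\lfloor Ms\rfloor}|^2-1)$ converges in law, as a process, to $\sqrt2\,\tilde B_s$ for a Brownian motion $\tilde B$.

For (i), take $\varphi(y)=(|y|-1)_+$ and $t=1$. Then $\bar u=0$, while $\sqrt M\varphi(\bar S_M)$ converges in law to $(\tilde B_1)_+/\sqrt2$.

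For (ii), add the coordinate
\[
dS^{(3)}=\Big(\sqrt{1+(S^{(1)})^2+(S^{(2)})^2}-\sqrt2\Big)\,ds,\qquad S^{(3)}_0=0.
\]
It vanishes identically, so again $\bar u=0$. Its Euler-Maruyama approximation at time $1$, multiplied by $\sqrt M$, converges in law to $\frac12\int_0^1\tilde B_s\,ds$.

In both cases $\varphi\ge0$, and Fatou's lemma gives $\liminf_{M\to\infty}\sqrt M\,\bar u^M>0$.
\end{proof}

\end{document}
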